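\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm,geometry}
\numberwithin{equation}{section}
\allowdisplaybreaks
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{definition}{Definition}[section]
\newtheorem{Assumption}{Assumption}[section]
\newtheorem{remark}{Remark}
\newcommand{\E}{\mathbb E}
\newcommand{\PP}{\mathbb P}
\newcommand{\F}{\mathcal F}
\newcommand{\tO}{\widetilde O}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\vc}{vec}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\sign}{sign}

\begin{document}

\title{Asymptotically Normal Estimation for Signed Matrix Integer-Valued Autoregressive Models without Stationarity}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\noindent\textbf{Abstract:} The Z-MINAR(1) model describes matrices of signed counts through two thinning matrices $A$ and $B$. Its projection estimator is known to be strongly consistent and asymptotically normal when $A$ and $B$ have positive entries and $\rho=\rho(A)\rho(B)<1$. This paper removes the condition on $\rho$ and weakens positivity to primitivity. We construct one closed-form estimator of $(A,B)$ that is strongly consistent and $\sqrt T$-asymptotically normal in the stationary, critical and explosive cases, with no restriction on the other eigenvalues or their multiplicities. For $\rho\ge1$ the limiting covariance is an explicit deterministic function of $B\otimes A$. The estimator rescales the rows of an interior block of the inverse weighted covariance matrix of four consecutive observations. We also prove that the original projection estimator is inconsistent on an open set of explosive parameters, that the rate $\sqrt T$ is optimal there and in the critical case, and that the drift is consistently estimable exactly when $\rho\le1$.

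\vspace{0.3cm}
\noindent\textbf{Keywords:} Signed thinning; Matrix time series; Unit root; Explosive autoregression; Projection estimation

\section{Introduction}

Count time series are commonly modeled by binomial thinning, introduced by Steutel and van Harn \cite{SvH} and used for autoregression by Al-Osh and Alzaid \cite{AA}. Latour \cite{La} developed the multivariate theory. For matrix observations, Chen, Xiao and Yang \cite{CXY} proposed a bilinear autoregression with a projection estimator, and Xu, Yang and Zhu \cite{XYZ} gave an integer-valued version. Recently, Cui and Hu \cite{CH} combined matrix thinning with signed thinning \cite{KT} to obtain the Z-MINAR(1) model. Their main result (Theorem 4.3) states that the projection (PROJ) estimator is strongly consistent and asymptotically normal when $A,B$ have positive entries and $\rho=\rho(A)\rho(B)<1$.

The estimation theory in \cite{CH,XYZ} thus requires stationarity. The model itself does not: each thinning probability is below one, but a count feeds many cells, so $\rho\ge1$ is possible. For non-negative counts this is the setting of critical and supercritical branching processes with immigration. With a single type, Wei and Winnicki \cite{WW} treated all three regimes by weighted least squares, and showed that the immigration mean cannot be consistently estimated in the supercritical case. Lu \cite{Lu} and Lu and Isp\'any \cite{LI} study the intercept of scalar unit-root models. With two types and known immigration mean, K\"ormendi and Pap \cite{KP} obtained a generally non-normal limit for least squares in the critical case, and left the supercritical case open. Supercritical multitype inference has been developed mainly with more information than the generation sizes \cite{MT,SS}.

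Three difficulties arise in the signed matrix model. First, a critical process can change sign and can have zero drift, so the usual branching limit theorems do not apply. Second, in an explosive process the last few observations dominate least squares. Third, weighting alone does not restore the orthogonality of regressors and errors. If $B\otimes A$ has an eigenvalue of modulus above $\sqrt\rho$ with several eigenvectors, some linear combination of the regressors is a function of future errors. Nielsen \cite{Ni} found that this phenomenon makes least squares inconsistent in linear vector autoregressions, and Phillips and Magdalinos \cite{PM} proposed a consistent instrumental variable procedure for that setting.

To deal with these difficulties, we estimate a block of a precision matrix in place of a regression coefficient. The block is insensitive to correlation with future errors, and it determines $B\otimes A$ up to row scales because the conditional covariance is diagonal. Scalar regressions then recover the scales. The resulting estimator is $\sqrt T$-asymptotically normal for every value of $\rho$ (Theorem \ref{t:main}). To our knowledge, this is the first such result for a matrix or multivariate thinning model. The weights are those of \cite{WW}, the forward representation of explosive components is used in \cite{Ni,PM}, and the final Kronecker projection is that of \cite{VL,CXY,CH}. The two-sided representation of an autoregression, which motivates the precision block, is classical \cite{Wh,LFK}.

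The paper proceeds as follows. Section 2 recalls the model and describes its three regimes. Section 3 defines the estimator. Section 4 states the asymptotic theory and the impossibility results. Section 5 concludes. All proofs are in the Appendix.

\section{The Z-MINAR(1) model}

\subsection{Model}

Let $A\in\mathbb R_{\ge0}^{m\times m}$, $B\in\mathbb R_{\ge0}^{n\times n}$, $d=mn$ and $\Phi=(\phi_{ij})=B\otimes A$. For a matrix series $X_t\in\mathbb Z^{m\times n}$ write $x_t=\vc(X_t)$.

\begin{definition}[\cite{CH}]
The series $\{X_t\}_{t\ge0}$ is a \textup{Z-MINAR(1)} process if
\[
x_{t,i}=\sum_{j=1}^d\sign(x_{t-1,j})\,(\phi_{ij}\circ|x_{t-1,j}|)+e_{t,i},\qquad 1\le i\le d,\quad t\ge1.
\]
Here $\phi\circ k$ is a sum of $k$ Bernoulli$(\phi)$ variables, the innovations $e_t\in\mathbb Z^d$ are i.i.d.\ with independent entries, and all counting variables and innovations are mutually independent.
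\end{definition}

The initial state $X_0$ is arbitrary and fixed. Our results are unchanged for a random initial state independent of the later noise, by conditioning. The drift matrix $C$ is defined by $c=\vc(C)=\E e_t$.

\subsection{Vectorized Representation}

Let $\F_t=\sigma(X_0,\dots,X_t)$ and put
\[
u_t=x_t-\Phi x_{t-1}-c,\qquad N_t=1+\|x_t\|_1,\qquad w_t=1/N_t,\qquad \eps_t=u_t/\sqrt{N_{t-1}}.
\]
Given $\F_t$, the entries of $\eps_{t+1}$ are independent and centered. Their covariance matrix is
\[
D_t=w_t\diag\Big(\sum_j\phi_{ij}(1-\phi_{ij})|x_{t,j}|+\operatorname{Var}(e_{1,i})\Big)_{i\le d}.
\]
Throughout, the regularity conditions of Section 4.1 are in force. In particular $\Phi$ is primitive, with spectral radius $\rho=\rho(A)\rho(B)$. Let $r,\ell$ be its positive right and left Perron vectors, with $\|r\|_1=\ell^\top r=1$. Let $\rho_2<\rho$ be the largest modulus of its other eigenvalues. Define
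\[
\Pi=I-r\ell^\top,\qquad s_t=\ell^\top x_t,\qquad y_t=\Pi x_t,\qquad D=\diag\Big(\sum_j\phi_{ij}(1-\phi_{ij})r_j\Big)_{i\le d}.
\]
Then $x_t=s_tr+y_t$, and $D$ is positive definite.

The symbol $\|\cdot\|$ denotes the Euclidean or Frobenius norm. The letters $K,\kappa>0$ and $\theta\in(0,1)$ denote constants that may change from line to line. In almost sure asymptotic statements, $K$ and $\kappa$ may depend on the path. We write $\tO(a_T)$ for a quantity that is almost surely $O(T^\delta a_T)$ for every $\delta>0$.

\subsection{Probabilistic Properties}

\begin{proposition}[Stationary Case]\label{p:sub}
If $\rho<1$, then $\sup_t\E N_t^q<\infty$ for every $q$, and $x_t$ coincides from an almost surely finite time onward with a stationary ergodic solution.
\end{proposition}

\begin{proposition}[Critical Case]\label{p:crit}
Let $\rho=1$.
\begin{itemize}
\item[(i)] There are random variables $R_t\ge1$ with $\sup_t\E R_t^q<\infty$ for every $q$, such that
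\[
\|y_t\|\le KR_t\sqrt{N_t},\qquad N_{t-1}\le KR_tN_t,\qquad \|D_t^{-1}\|\le KR_t^2.
\]
\item[(ii)] $\E\max_{t\le T}N_t\le KT$, and $\sum_tw_t=\infty$ almost surely. In probability, $N_t\to\infty$, $N_{t+1}/N_t\to1$ and $D_t\to D$.
\item[(iii)] Almost surely, for all large $T$,
\[
\max_{t\le T/2}N_t>T^{3/4},\qquad \inf_{a\in\mathbb R}\sum_{t=0}^{T-3}w_t(s_t-a)^2\ge\kappa T^{13/12}.
\]
\end{itemize}
\end{proposition}

The next statement is a signed analogue of the Kesten--Stigum theorem \cite{KS}.

\begin{proposition}[Explosive Case]\label{p:sup}
If $\rho>1$, then $\E\|u_t\|^2\le K\rho^t$. Almost surely $\rho^{-t}x_t=Wr+O(\theta^t)$ for a random variable $W\ne0$. Consequently $N_t=|W|\rho^t(1+O(\theta^t))$ and $D_t=D+O(\theta^t)$.
\end{proposition}

\section{Parameter Estimation}

We observe $X_0,\dots,X_T$. An estimator is set to zero whenever its formula is undefined.

\subsection{Two-Sided Estimation}

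Stack four consecutive observations as $z_t=(x_t^\top,x_{t+1}^\top,x_{t+2}^\top,x_{t+3}^\top)^\top$, and form
\[
\Gamma=\frac1T\sum_{t=0}^{T-3}w_t(z_t-\bar z)(z_t-\bar z)^\top,\qquad
\bar z=\sum_{t=0}^{T-3}w_tz_t\Big/\sum_{t=0}^{T-3}w_t.
\]
Index the $d\times d$ blocks of $\Gamma$ and $\Gamma^{-1}$ by $0,1,2,3$. Let $\hat Q=-(\Gamma^{-1})_{21}$, with rows $q_i^\top$. The estimator $\hat\Phi$ has rows $\hat\phi_i^\top$, where
\begin{equation}\label{e:est}
\hat\phi_i=\frac{(\Gamma_{10}q_i)_i}{q_i^\top\Gamma_{00}q_i}\,q_i .
\end{equation}
The motivation is as follows. In a quadratic form $\sum_ku_{t+k}^\top\Lambda_k^{-1}u_{t+k}$ with diagonal $\Lambda_k$, the block linking $x_{t+2}$ to $x_{t+1}$ is $-\Lambda_2^{-1}\Phi$. So $q_i^\top$ should be nearly proportional to row $i$ of $\Phi$. The factor in \eqref{e:est} is the slope in the weighted regression of $x_{t+1,i}$ on $q_i^\top x_t$ and a constant.

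\subsection{Projection Estimation Method}

Let $\mathcal G$ be the rearrangement of entries satisfying $\mathcal G(B\otimes A)=\alpha\beta^\top$, where $\alpha=\vc(A)$ and $\beta=\vc(B)$. Let $\vc(\hat A)$ be the leading unit left singular vector of $\mathcal G(\hat\Phi)$, signed to have non-negative sum. Put $\vc(\hat B)=\mathcal G(\hat\Phi)^\top\vc(\hat A)$. Negative entries are not truncated. For the drift, let
\[
\tau=T\wedge\inf\{t:N_t>N_0T^{1/4}\},\qquad
\vc(\hat C)=\sum_{t<\tau}w_t(x_{t+1}-\hat\Phi x_t)\Big/\sum_{t<\tau}w_t .
\]
By comparison, the PROJ estimator of \cite{CH} applies the same singular value step to the ordinary least squares estimator $\hat\Phi_{LS}$, fitted with an intercept, and then takes positive parts.

\section{Theory}

\subsection{Regularity Conditions}

\begin{Assumption}[Parameter Space]\label{a:1}
$A$ and $B$ are primitive, that is, some power of each has positive entries. Moreover $\max_{ij}\phi_{ij}<1$.
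\end{Assumption}

\begin{Assumption}[Innovations]\label{a:2}
Each $e_{t,i}$ is non-degenerate and has finite moments of all orders.
\end{Assumption}

\begin{Assumption}[Identifiability]\label{a:3}
$\|A\|=1$.
\end{Assumption}

These conditions hold at the positive interior parameters with extended Poisson innovations considered in \cite{CH}. No condition is placed on $\rho$.

\subsection{Precision Representation}

Let $\mathbf u_t=(u_{t+1}^\top,u_{t+2}^\top,u_{t+3}^\top)^\top$ and
\[
G=\frac1T\sum_{t=0}^{T-3}w_t\mathbf u_t\mathbf u_t^\top=\Lambda+V.
\]
Here $\Lambda=\diag(\Lambda_1,\Lambda_2,\Lambda_3)$ consists of the diagonal entries of $G$, and $V=(V_{jk})_{1\le j,k\le3}$ of the off-diagonal entries.

\begin{theorem}[Precision Representation]\label{t:rep}
Under Assumptions \ref{a:1} and \ref{a:2}, $\Gamma$ is almost surely invertible for all large $T$. Moreover $\|\Lambda\|+\|\Lambda^{-1}\|=\tO(1)$, $V=\tO(T^{-1/2})$, and
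\[
\Lambda_2\hat Q=\Phi+\mathcal E+\tO(T^{-1}),
\]
where
\begin{equation}\label{e:E}
\mathcal E=V_{21}\Lambda_1^{-1}-V_{22}\Lambda_2^{-1}\Phi-\Lambda_2\Phi^\top\Lambda_3^{-1}\big(V_{31}\Lambda_1^{-1}-V_{32}\Lambda_2^{-1}\Phi\big).
\end{equation}
\end{theorem}

\subsection{Asymptotic Properties of the Estimators}

Let $Z_0,Z_1,Z_2$ be independent $d\times d$ matrices. The entries of $Z_1$ and $Z_2$ are i.i.d.\ $\mathcal N(0,1)$. The matrix $Z_0$ is symmetric, with zero diagonal and i.i.d.\ $\mathcal N(0,1)$ entries above it. Define $M=\rho^{-1/2}D^{-1/2}\Phi D^{1/2}$ and
\[
\mathcal Z=\rho^{1/2}D^{1/2}\big(Z_1-Z_0M-M^\top Z_2+M^\top Z_1M\big)D^{-1/2}.
\]

\begin{theorem}[Asymptotic Properties of the Unconstrained Estimator]\label{t:unc}
Under Assumptions \ref{a:1} and \ref{a:2}, whatever the value of $\rho$,
\[
\hat\Phi-\Phi=\tO(T^{-1/2}),\qquad \sqrt T(\hat\Phi-\Phi)\xrightarrow{d}\mathcal Z^\circ,
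\]
where $\mathcal Z^\circ$ is a centered Gaussian matrix. If $\rho\ge1$, then
\begin{equation}\label{e:lim}
\mathcal Z^\circ=\mathcal Z-\rho^{-1}\diag(\mathcal Zr)\diag(r)^{-1}\Phi,
\end{equation}
and this law is non-degenerate on $\{H:Hr=0\}$.
\end{theorem}

The Kronecker structure is not used in Theorem \ref{t:unc}, which therefore also covers the unstructured vector model. Our main result follows.

\begin{theorem}[Asymptotic Properties of the Projection Estimators]\label{t:main}
Under Assumptions \ref{a:1}--\ref{a:3}, the following hold.
\begin{itemize}
\item[(i)] Whatever the value of $\rho$, the estimators $\hat A$ and $\hat B$ are strongly consistent, with error $\tO(T^{-1/2})$, and
\[
\sqrt T\begin{pmatrix}\vc(\hat A-A)\\ \vc(\hat B-B)\end{pmatrix}\xrightarrow{d}\mathcal N\big(0,\;J\operatorname{Cov}(\vc\mathcal G(\mathcal Z^\circ))J^\top\big),
\quad
J=\begin{pmatrix}\|\beta\|^{-2}\beta^\top\otimes(I-\alpha\alpha^\top)\\ I\otimes\alpha^\top\end{pmatrix}.
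\]
\item[(ii)] If $\rho\le1$, then $\hat C$ is strongly consistent. If $\rho<1$, then $(\hat A,\hat B,\hat C)$ is jointly $\sqrt T$-asymptotically normal.
\item[(iii)] Almost surely, for all large $T$, $\tau=T$ if $\rho<1$ and $\tau<T$ if $\rho\ge1$.
\end{itemize}
\end{theorem}

\begin{remark}
By (iii), covering $\rho\ge1$ costs nothing asymptotically when $\rho<1$. One may use PROJ, or any other estimator designed for stationary data, when $\tau=T$, and use $(\hat A,\hat B,\hat C)$ otherwise. This rule keeps the limit law of \cite{CH} under their assumptions and has the law in (i) when $\rho\ge1$. The covariance of \eqref{e:lim} is a continuous function of $\Phi$ alone. Substituting $\hat\Phi$ estimates it consistently, without knowledge of the innovation law.
\end{remark}

\subsection{Limits of Estimation}

\begin{theorem}[Inconsistency of PROJ]\label{t:proj}
In addition to Assumptions \ref{a:1}--\ref{a:3}, suppose that $A,B$ have positive entries and that at least one of them is nonsingular. If $\rho>1$ and $\rho_2^2<\rho$, then $(\hat A_{PROJ},\hat B_{PROJ})$ does not converge in probability to $(A,B)$.
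\end{theorem}

\begin{theorem}[Lower Bounds]\label{t:low}
Let Assumptions \ref{a:1}--\ref{a:3} hold.
\begin{itemize}
\item[(i)] Suppose that $A,B$ have positive entries, $m\ge2$, and $\rho_2^2<\rho$; the last condition is automatic if $\rho\le1$. Let $F\ne0$ annihilate the right Perron vector of $A$, and let $\delta_T=o(T^{-1/2})$. Then the total variation distance between the laws of $(X_0,\dots,X_T)$ under $B\otimes A$ and under $B\otimes(A+\delta_TF)$ tends to zero. Hence no estimator of $A$ has error $o_P(T^{-1/2})$ uniformly on a neighborhood of $(A,B)$.
\item[(ii)] Suppose that $\rho>1$. Take two innovation laws with the same support and different means. No estimator of $C$ is weakly consistent under both, even if $A$ and $B$ are known.
\end{itemize}
\end{theorem}

\begin{remark}
Take $\Phi=A_0\otimes A_0$ with $A_0=\left(\begin{smallmatrix}0.7&0.5\\0.5&0.7\end{smallmatrix}\right)$. Then $\rho=1.44$ and $\rho_2=0.24$, so PROJ is inconsistent while $\hat A$ converges at the optimal rate. For a second example let $\mathbf J$ be the $3\times3$ matrix of ones and $\Phi=0.9\mathbf J\otimes(0.8I+0.1\mathbf J)$. Then $\rho=2.97$, and the eigenvalue $2.16>\sqrt\rho$ has two independent eigenvectors. Theorem \ref{t:main} covers this singular case as well.
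\end{remark}

\section{Conclusion}

Stationarity is not needed for asymptotically normal estimation of the coefficient matrices of the Z-MINAR(1) model, provided that least squares is replaced by the two-sided estimator \eqref{e:est}. For the drift, the boundary of consistent estimation is $\rho=1$, and the boundary itself belongs to the estimable side.

The limit theorems are pointwise in the parameter, with $m$ and $n$ fixed. We do not claim that the limiting covariance is minimal, or that $\sqrt T$ is the best rate when $\rho_2^2\ge\rho$. Efficient estimation, reducible coefficient matrices and finite-sample performance are left for future work.

\appendix
\section{Proofs}

\subsection{Preliminaries}

Rosenthal's inequality, and the fact that each column of $\Phi$ has an entry in $(0,1)$, give
\begin{equation}\label{e:mom}
\E(\|\eps_t\|^q\mid\F_{t-1})\le K_q,\quad N_t\le K(1+\|\eps_t\|)N_{t-1},\quad \operatorname{Var}(\ell^\top u_t\mid\F_{t-1})\ge\kappa N_{t-1}.
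\end{equation}
By Borel--Cantelli, a sequence with bounded moments of every order has running maximum $\tO(1)$. This applies to $\eps_t$.

Suppose that $\E Z=0$ and $\E\|Z\|^4\le K(\E\|Z\|^2)^2$. The Paley--Zygmund inequality gives a $\kappa$, depending only on $K$, such that
\begin{equation}\label{e:PZ}
\PP\big(\|Z+a\|^2\ge\tfrac12\E\|Z\|^2\big)\ge\kappa\quad\text{for every constant }a.
\end{equation}

Given $\F_t$, the probability that $x_{t+1}$ lies in a specified affine hyperplane is at most $\max_{i,k}\PP(e_{1,i}=k)<1$. So the vectors $(x_t^\top,1)$ almost surely span $\mathbb R^{d+1}$ by some finite time $t_0$. Hence
\begin{equation}\label{e:span}
\|b\|^2+a^2\le K\sum_{t\le t_0}w_t(b^\top x_t+a)^2\quad\text{for all }b,a.
\end{equation}

The next lemma is a version of the bound of Lai and Wei \cite{LW} that is uniform in the lag.

\begin{lemma}\label{l:LW}
Let $\xi_t$ be real martingale differences with $\E(\xi_t^2\mid\F_{t-1})\le K$. Let $g_t\in\mathbb R^p$ be adapted and almost surely of polynomial growth. Then almost surely, simultaneously for all $\nu\ge0$, $k\ge1$ and $b\in\mathbb R^p$,
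\[
\Big|\sum_{t\le\nu}b^\top g_t\,\xi_{t+k}\Big|\le Kk\log^2(\nu+2)\Big(\|b\|^2+\sum_{t\le\nu}(b^\top g_t)^2\Big)^{1/2}.
\]
\end{lemma}

\begin{proof}
Replace $g_t$ by $g_t1\{\|g_t\|\le(t+2)^j\}$. Almost surely this changes nothing for some integer $j$, so we may assume a deterministic polynomial bound. Put
\[
S_\nu=\sum_{t\le\nu}g_t\xi_{t+k},\qquad \Sigma_\nu=I+\sum_{t\le\nu}g_tg_t^\top,\qquad U_\nu=S_\nu^\top\Sigma_\nu^{-1}S_\nu .
\]
Then $\E(U_\nu\mid\F_{\nu+k-1})\le U_{\nu-1}+Kg_\nu^\top\Sigma_\nu^{-1}g_\nu$, and
$\sum_{t\le\nu}g_t^\top\Sigma_t^{-1}g_t\le\log\det\Sigma_\nu\le K\log(\nu+2)$. Optional stopping gives
\[
\PP\Big(\max_{\nu\le2^i}U_\nu>k^2i^3\Big)\le K/(ki)^2.
\]
Apply Borel--Cantelli over the pairs $(i,k)$, and then Cauchy--Schwarz.
\end{proof}

We repeatedly use the formula
\begin{equation}\label{e:var}
x_t=\Phi^tx_0+\sum_{k=1}^t\Phi^{t-k}(c+u_k).
\end{equation}

\subsection{Proofs of Propositions \ref{p:sub}--\ref{p:sup}}

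\begin{proof}[Proof of Proposition \ref{p:sub}]
By \eqref{e:mom} and \eqref{e:var}, $\|N_t\|_{L^q}\le K+K\max_{k<t}\|N_k\|_{L^q}^{1/2}$, so the moments are bounded. For fixed counting variables, the map $x\mapsto\sign(x)(\phi\circ|x|)$ is non-decreasing, and its mean is $\phi x$. Two solutions driven by the same variables therefore satisfy $\E|x_t-x_t'|\le\Phi^t\,\E|x_0-x_0'|$ entrywise. Start from zero at time $-k$ and let $k\to\infty$. The limit is a stationary solution, and it is ergodic because it is a function of an i.i.d.\ sequence. Since the states are integer vectors, the same inequality and Borel--Cantelli show that $x_t$ eventually equals this solution.
\end{proof}

\begin{proof}[Proof of Proposition \ref{p:crit}]
Here $s_t-s_{t-1}=\mu+\ell^\top u_t$ with $\mu=\ell^\top c$, and $\|\Phi^j\Pi\|\le K\gamma^j$ for some $\gamma\in(0,1)$.

(i) Define
\[
b_t=\max_{k\le t}\gamma^{t-k}N_k,\qquad R_t=\Big(1+\sum_{j=1}^t\gamma^{(t-j)/2}(1+\|\eps_j\|)\Big)^2 .
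\]
The moments of $R_t$ are bounded. For $j\le t$ we have $\|c+u_j\|\le K(1+\|\eps_j\|)\gamma^{-(t-j)/2}\sqrt{b_t}$. Thus, for $k\le t$,
\[
\gamma^{t-k}(\|y_k\|+|s_t-s_k|)\le K+K\sum_{j\le t}\gamma^{t-j}\|c+u_j\|\le K\sqrt{R_tb_t}.
\]
Since $N_k\le1+|s_t|+|s_t-s_k|+\|y_k\|_1$, it follows that $b_t\le KN_t+K\sqrt{R_tb_t}$. Hence $b_t\le KR_tN_t$, which gives the first two bounds.

For each $j$ we have $|s_t|\le K(|x_{t,j}|+\|y_t\|)$. So $N_t\le K(1+|x_{t,j}|)+KR_t\sqrt{N_t}$, and $N_t\le KR_t^2(1+|x_{t,j}|)$. Each row of $\Phi$ has an entry in $(0,1)$, and the third bound follows.

(ii) For a bounded stopping time $\sigma$, let $N^*=\max_{t\le\sigma}N_t$ and $S^*=\max_{t\le\sigma}\|\sum_{k\le t}u_k\|$. Substituting $\Phi^j=r\ell^\top+\Phi^j\Pi$ in \eqref{e:var} gives $N^*\le K(N_0+\sigma+S^*)$. The Burkholder--Gundy inequality for the predictable variation gives
\[
\E S^*\le K\,\E(\sigma N^*)^{1/2}\le K(\E\sigma\,\E N^*)^{1/2}.
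\]
Therefore $\E N^*+\E S^*\le K(N_0+\E\sigma)$. By monotone convergence this holds for every integrable $\sigma$. Dominated convergence then yields, for every initial state,
\begin{equation}\label{e:wald}
\E s_\sigma=s_0+\mu\,\E\sigma .
\end{equation}
Taking $\sigma=T$ proves the first claim. By Fatou's lemma, $\liminf_TT^{-1}\max_{t\le2T}N_t<\infty$. So $\sum_{T<t\le2T}w_t$ does not tend to zero, and $\sum_tw_t=\infty$.

Suppose that the Markov chain $x_t$ has a positive recurrent class. By \eqref{e:mom}, the class contains states $a,b$ with $\ell^\top a\ne\ell^\top b$. The passage times from $a$ to $b$ and from $b$ to $a$ are integrable. By \eqref{e:wald}, both $\ell^\top(b-a)$ and $\ell^\top(a-b)$ have the sign of $\mu$, which is impossible. Thus every state is transient or null recurrent, and $N_t\to\infty$ in probability. By (i), $|x_t|/N_t\to r$ entrywise in probability, so $D_t\to D$. Finally, $x_{t+1}-x_t=(\Phi-I)y_t+c+u_{t+1}$, whence
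\begin{equation}\label{e:inc}
|N_{t+1}-N_t|\le K(R_t+\|\eps_{t+1}\|)\sqrt{N_t}.
\end{equation}
This gives $N_{t+1}/N_t\to1$ in probability.

(iii) For $h\ge N_0$, let $\sigma_h=\inf\{t:N_t>h\}$ and $\sigma=\sigma_h\wedge\nu$ with $\nu\ge1$. We have $\E\max_{t\le\sigma}\|u_t\|^4\le Kh^2\E\sigma$, so
\begin{equation}\label{e:over}
\|s_\sigma\|_{L^4}\le Kh+Kh^{1/2}(\E\sigma)^{1/4}.
\end{equation}
If $\mu\ne0$, then \eqref{e:wald} and \eqref{e:over} give $\E\sigma\le Kh$. If $\mu=0$, take $f(s)=|s|^{5/4}$, for which
\[
f(s+v)-f(s)-f'(s)v\ge\kappa v^2(|s|+|v|)^{-3/4}.
\]
The right side increases with $|v|$. By \eqref{e:mom} and \eqref{e:PZ}, $|s_{t+1}-s_t|\ge\kappa\sqrt{N_t}$ with conditional probability at least $\kappa$. Since $|s_t|\le KN_t$, we get $\E(f(s_{t+1})-f(s_t)\mid\F_t)\ge\kappa$. Hence
\[
\E\sigma\le K\,\E|s_\sigma|^{5/4}\le Kh^{5/4}+Kh^{5/8}(\E\sigma)^{5/16}.
\]
In both cases, letting $\nu\to\infty$ gives $\E\sigma_h\le Kh^{5/4}$. For $h=2^{3(j+1)/4}$ this implies $\PP(\sigma_h>2^{j-1})\le K2^{-j/16}$. Borel--Cantelli proves the first claim.

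Now let $\sigma=\sigma_{T^{3/4}}\le T/2$. By \eqref{e:inc}, the increments of $\sqrt{N_t}$ are $\tO(1)$ uniformly in $t\le T$, whereas $\sqrt{N_\sigma}\ge T^{3/8}$. Together with (i), this shows that $N_t/N_\sigma\to1$ and $|s_t|/N_\sigma\to1$, uniformly over $\sigma\le t\le\sigma+T^{1/3}$. If $|a|\le N_\sigma/2$, these times contribute at least $\kappa T^{1/3}N_\sigma\ge\kappa T^{13/12}$ to the sum. Otherwise the term $t=0$ alone is at least $\kappa T^{3/2}$.
\end{proof}

\begin{proof}[Proof of Proposition \ref{p:sup}]
We have $\E\ell^\top|x_t|\le\rho\,\E\ell^\top|x_{t-1}|+K$. So $\E N_t\le KN_0\rho^t$ and $\E\|u_t\|^2\le KN_0\rho^t$. Then \eqref{e:var} gives $\|N_t\|_{L^2}\le KN_0\rho^t$, and \eqref{e:mom} gives $\|u_t\|_{L^4}\le K(N_0\rho^t)^{1/2}$. These constants do not depend on $x_0$.

By Borel--Cantelli, $u_t=O(t\rho^{t/2})$ almost surely. Since $\rho^{-j}\Phi^j=r\ell^\top+O(\theta^j)$, formula \eqref{e:var} gives the stated expansion with
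\[
W=s_0+\sum_{k\ge1}\rho^{-k}\ell^\top(c+u_k).
\]
The variance of $W$ is at least $\kappa N_0$, and its fourth central moment is at most $KN_0^2$. By \eqref{e:PZ}, $\PP(W=0)\le1-\kappa$ for every initial state. The Markov property gives $\PP(W=0\mid\F_t)\le1-\kappa$ for all $t$. L\'evy's zero-one law shows that $\PP(W=0)=0$.
\end{proof}

\subsection{Proof of Theorem \ref{t:rep}}

For vector sequences indexed by $0\le t\le T-3$, put
\[
\langle f,g\rangle=\frac1T\sum_tw_tf_tg_t^\top,\qquad \|f\|_w^2=\tr\langle f,f\rangle .
\]
For a space $\mathcal S$ of scalar sequences, $P_{\mathcal S}$ denotes the orthogonal projection onto $\mathcal S$, applied to each coordinate. Let $\mathcal V$ be spanned by $1$ and the coordinates of $x_t$. Write $u^{(k)}_t=u_{t+k}$.

\medskip\noindent\emph{Step 1: the matrix $G$.}
In each regime, \eqref{e:mom} and Propositions \ref{p:sub}--\ref{p:sup} give
\begin{equation}\label{e:ratio}
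\max_{t\le T}\big(N_{t+1}/N_t+N_t/N_{t+1}+\|D_t^{-1}\|\big)=\tO(1).
\end{equation}
For $j\ge k$,
\begin{equation}\label{e:G}
G_{jk}=\frac1T\sum_t\chi_t^{jk}\eps_{t+j}\eps_{t+k}^\top,\qquad \chi_t^{jk}=\frac{\sqrt{N_{t+j-1}N_{t+k-1}}}{N_t},
\end{equation}
and $\chi_t^{jk}$ is $\F_{t+j-1}$-measurable. Apply Lemma \ref{l:LW} after a shift of the time index. When $j>k$, take $\xi_t$ to be an entry of $\eps_t$. When $j=k$, take it to be an entry of $\eps_t\eps_t^\top-D_{t-1}$. Since $D_t$ is diagonal, we obtain
\begin{equation}\label{e:Lam}
V=\tO(T^{-1/2}),\qquad \Lambda_j=\frac1T\sum_t\chi_t^{jj}D_{t+j-1}+\tO(T^{-1/2}).
\end{equation}
By \eqref{e:ratio}, $\Lambda$ and $\Lambda^{-1}$ are $\tO(1)$.

\medskip\noindent\emph{Step 2: an algebraic reduction.}
Let $\Delta=\langle P_{\mathcal V}\mathbf u,P_{\mathcal V}\mathbf u\rangle$ and $\tilde G=G-\Delta$. Define
\[
L=(L_1,L_2,L_3)=\begin{pmatrix}I&0&0\\-\Phi&I&0\\0&-\Phi&I\end{pmatrix}.
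\]
The sequence $\mathbf u_t$ differs from $L(x_{t+1}^\top,x_{t+2}^\top,x_{t+3}^\top)^\top$ by a sequence with coordinates in $\mathcal V$. By \eqref{e:span}, $\Gamma_{00}$ is eventually invertible, and its Schur complement in $\Gamma$ is $L^{-1}\tilde GL^{-\top}$. So $\Gamma$ is invertible whenever $\tilde G$ is, and then $\hat Q=-L_2^\top\tilde G^{-1}L_1$.

Put $\eta^{(j)}=L_j^\top G^{-1}\mathbf u$. Steps 3 and 4 will prove
\begin{equation}\label{e:key}
\tilde G^{-1}=\tO(1),\qquad \|P_{\mathcal V}\eta^{(j)}\|_w=\tO(T^{-1/2}),\quad j=1,2.
\end{equation}
These bounds imply the theorem. Indeed,
\[
\tilde G^{-1}=G^{-1}+G^{-1}(\Delta+\Delta\tilde G^{-1}\Delta)G^{-1},\qquad \|\Delta^{1/2}G^{-1}L_j\|=\|P_{\mathcal V}\eta^{(j)}\|_w,
\]
and $0\preceq\Delta\preceq G$. Thus $\hat Q=-L_2^\top G^{-1}L_1+\tO(T^{-1})$. Substitute $G^{-1}=\Lambda^{-1}-\Lambda^{-1}V\Lambda^{-1}+\tO(T^{-1})$ and use $L_2^\top\Lambda^{-1}L_1=-\Lambda_2^{-1}\Phi$. This gives \eqref{e:E}.

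\medskip\noindent\emph{Step 3: proof of \eqref{e:key} for $\rho\le1$.}
Here $N_t$ has polynomial growth almost surely, because $\E N_t\le K(t+1)$. For $k=1,2,3$, apply Lemma \ref{l:LW} to the $\F_{t+k-1}$-measurable vectors $w_t\sqrt{N_{t+k-1}}(x_t^\top,1)^\top$. By \eqref{e:span} and \eqref{e:ratio}, $\|\langle f,u^{(k)}\rangle\|\le\tO(T^{-1/2})\|f\|_w$ uniformly in $f\in\mathcal V$. Hence
\begin{equation}\label{e:Pu}
\|P_{\mathcal V}\mathbf u\|_w=\tO(T^{-1/2}).
\end{equation}
Together with Step 1, this proves \eqref{e:key}.

\medskip\noindent\emph{Step 4: proof of \eqref{e:key} for $\rho>1$.}
The bound \eqref{e:Pu} can now fail, and the special form of $L_1,L_2$ is needed. Choose real matrices $J_+,J_-$ whose rows together form a basis of $\mathbb R^d$ and which satisfy $J_\pm\Phi=\Phi_\pm J_\pm$. Here the eigenvalues of $\Phi_+$ have modulus above $\sqrt\rho$, and those of $\Phi_-$ have modulus at most $\sqrt\rho$. By \eqref{e:var}, $\sqrt{w_t}J_-x_t$ has polynomial growth, and
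\[
J_+x_t=\Phi_+^tW_++c_+-\zeta_t,\qquad \zeta_t=\sum_{k\ge1}\Phi_+^{-k}J_+u_{t+k},
\]
for a random vector $W_+$ and a constant vector $c_+$. The series converges because $\rho^{k/2}\|\Phi_+^{-k}\|$ decays geometrically.

Let $\mathcal S_0$ be spanned by $1$ and the coordinates of $J_-x_t$. Let $\mathcal H$ be spanned by the entries of $\Phi_+^t$, and put $\mathcal S=\mathcal S_0+\mathcal H$. Then
\[
\mathcal V\subset\mathcal V':=\mathcal S+\operatorname{span}\{\text{coordinates of }\zeta\}.
\]
Working with the larger space $\mathcal V'$ avoids any condition on $W_+$ or on the Jordan form of $\Phi$. Proposition \ref{p:sup} gives, uniformly in $k\ge1$,
\begin{equation}\label{e:repl}
\sqrt{w_t}\,u_{t+k}=\rho^{(k-1)/2}\big(\eps_{t+k}+O(k\theta^t)\big).
\end{equation}

\emph{(a) Projection on $\mathcal S$.} We claim that, uniformly in $k$,
\begin{equation}\label{e:PS}
\|P_{\mathcal S}u^{(k)}\|_w\le k\rho^{k/2}\,\tO(T^{-1/2}).
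\end{equation}
Call the last $\lceil\log^2T\rceil$ indices late and the others early. Let $\|\cdot\|_e$ be $\|\cdot\|_w$ restricted to the early indices.

For $h\in\mathcal H$, the Cayley--Hamilton theorem shows that $\rho^{-t/2}h_t$ obeys a fixed linear recurrence whose roots lie outside the unit circle. Solving the recurrence backward from $t=T-3$, and using $w_t\asymp\rho^{-t}$, gives $\|h\|_e\le K\theta^{\log^2T}\|h\|_w$. For $g\in\mathcal S_0$, polynomial growth and \eqref{e:span} give $\|g\|_w\le T^K\|g\|_e$.

Let $f=g+h\in\mathcal S$ with $\|f\|_w=1$. Then $\|h\|_w\le1+T^K(1+\|h\|_e)$. So for large $T$, uniformly in $f$, we have $\|h\|_e\le T^{-1}$ and $\|g\|_e\le2$. Split $T^{-1}\sum_t\sqrt{w_t}f_t\eps_{t+k}$ into three parts.
\begin{itemize}
\item The early part involving $g$ is $k\,\tO(T^{-1/2})$, by Lemma \ref{l:LW} and \eqref{e:span}.
\item The early part involving $h$ is $k\,\tO(T^{-1})$, by Cauchy--Schwarz and $\max_{t\le T+k}\|\eps_t\|\le k\,\tO(1)$.
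\item The late part is $k\,\tO(T^{-1/2})$, by the same two bounds, since it has $O(\log^2T)$ terms.
\end{itemize}
With \eqref{e:repl}, this proves \eqref{e:PS}. Summing over $k$ gives
\begin{equation}\label{e:Pz}
\|P_{\mathcal S}\mathbf u\|_w+\|P_{\mathcal S}\zeta\|_w=\tO(T^{-1/2}).
\end{equation}

\emph{(b) Second moments.} Apply Lemma \ref{l:LW} as in Step 1, writing each shifted sum as a difference of two partial sums. By \eqref{e:repl} and $D_t=D+O(\theta^t)$, uniformly in $j,k$,
\[
\langle u^{(j)},u^{(k)}\rangle=\rho^{(j+k-2)/2}\big(1\{j=k\}D+(jk)^3\,\tO(T^{-1/2})\big).
\]
Hence the Gram matrix of $(\mathbf u,\zeta)$ equals $\Sigma+\tO(T^{-1/2})$. Here $\Sigma$ is the covariance matrix of
\[
\Big(v_1,\;v_2,\;v_3,\;\sum_{k\ge1}\Phi_+^{-k}J_+v_k\Big),
\]
for uncorrelated vectors $v_k$ with covariances $\rho^{k-1}D$. The matrix $\Sigma$ is positive definite, because $\Phi_+^{-4}J_+$ has full row rank. By \eqref{e:Pz}, the Gram matrix of $(I-P_{\mathcal S})(\mathbf u,\zeta)$ has the same expansion.

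The Gram matrix of $(I-P_{\mathcal V'})\mathbf u$ therefore converges to a Schur complement of $\Sigma$. Since $\mathcal V\subset\mathcal V'$, we get $\tilde G\succeq\kappa I$ for large $T$.

\emph{(c) Cancellation.} By (b),
\[
\langle\zeta,\mathbf u\rangle G^{-1}=(\Phi_+^{-1}J_+,\Phi_+^{-2}J_+,\Phi_+^{-3}J_+)+\tO(T^{-1/2}).
\]
For $j=1,2$ it follows that
\[
\langle\zeta,\eta^{(j)}\rangle=\Phi_+^{-j}J_+-\Phi_+^{-j-1}J_+\Phi+\tO(T^{-1/2})=\tO(T^{-1/2}).
\]
The space $\mathcal V'$ is the orthogonal sum of $\mathcal S$ and the span of $(I-P_{\mathcal S})\zeta$, and the Gram matrix of the latter has a positive definite limit. Combining the last display with \eqref{e:Pz} gives
$\|P_{\mathcal V}\eta^{(j)}\|_w\le\|P_{\mathcal V'}\eta^{(j)}\|_w=\tO(T^{-1/2})$. This proves \eqref{e:key}. \qed

\subsection{Proofs of Theorems \ref{t:unc} and \ref{t:main}}

\begin{proof}[Proof of Theorem \ref{t:unc}]
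Let $\bar x$ be the first block of $\bar z$, and put
\[
Y=\Gamma_{10}-\Phi\Gamma_{00}=\langle u^{(1)},x-\bar x\rangle .
\]
Write $\phi_i^\top$, $Y_i^\top$ and $\tilde\phi_i^\top$ for the rows of $\Phi$, $Y$ and $\Lambda_2\hat Q$. Let $a_i=\tilde\phi_i-\phi_i$. By Theorem \ref{t:rep}, $a_i=\tO(T^{-1/2})$, and $a_i^\top$ equals row $i$ of $\mathcal E$ up to $\tO(T^{-1})$. Formula \eqref{e:est} does not change when $q_i$ is rescaled, so
\begin{equation}\label{e:row}
\hat\phi_i-\phi_i=a_i+\frac{(Y_i-\Gamma_{00}a_i)^\top\tilde\phi_i}{\tilde\phi_i^\top\Gamma_{00}\tilde\phi_i}\,\tilde\phi_i .
\end{equation}
Also $\|Y\|\le(\tr\Gamma_{00})^{1/2}\|P_{\mathcal V}u^{(1)}\|_w$.

\emph{The case $\rho<1$.} By Proposition \ref{p:sub}, we may work with the stationary solution, since this changes the averages by $O(1/T)$. The ergodic theorem shows that $\bar x$, $\Lambda$ and $\Gamma_{00}$ converge almost surely. The last two limits are positive definite, because no hyperplane carries the stationary law. The almost sure rate follows from \eqref{e:Pu} and \eqref{e:row}.

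After shifts of the time index, which cost $O_P(1/T)$, the entries of $V$, $\langle u^{(1)},x\rangle$ and $\langle u^{(1)},1\rangle$ are averages of stationary ergodic square-integrable martingale differences. They are therefore jointly $\sqrt T$-asymptotically normal. By \eqref{e:E} and \eqref{e:row}, $\hat\Phi-\Phi$ is a fixed linear function of them up to $o_P(T^{-1/2})$.

\emph{The case $\rho\ge1$.} Put $\varsigma=\ell^\top\Gamma_{00}\ell$. We first show that, almost surely,
\begin{equation}\label{e:rank1}
\Gamma_{00}/\varsigma\to rr^\top,\qquad Y/\varsigma=o(T^{-1/2}).
\end{equation}
If $\rho=1$, Proposition \ref{p:crit} gives $\varsigma\ge\kappa T^{1/12}$ and $\|y\|_w=\tO(1)$. This proves the first claim, and \eqref{e:Pu} proves the second. If $\rho>1$, Proposition \ref{p:sup} gives
\[
T\Gamma_{00}=(rr^\top+o(1))\sum_{t\le T-3}N_t+O(T^2).
\]
So $\varsigma$ grows exponentially, while $\|u^{(1)}\|_w=O(1)$. This proves \eqref{e:rank1}.

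Since $\phi_i^\top r=\rho r_i>0$, equations \eqref{e:row} and \eqref{e:rank1} give, almost surely,
\begin{equation}\label{e:lin}
\hat\Phi-\Phi=\mathcal E-\rho^{-1}\diag(\mathcal Er)\diag(r)^{-1}\Phi+o(\|\mathcal E\|)+o(T^{-1/2}).
\end{equation}
The almost sure rate follows.

It remains to find the limit of $\sqrt T\mathcal E$. In \eqref{e:G}, the factors $\chi_t^{jk}$ tend to $\rho^{(j+k-2)/2}$ in probability and have bounded moments of all orders. Also $D_t$ is bounded and tends to $D$ in probability. By \eqref{e:Lam}, $\Lambda_j\to\rho^{j-1}D$ in probability. Replacing $\chi_t^{jk}$ by its limit changes each entry of $\sqrt TV$ by a normalized martingale that tends to zero in $L^2$.

Consider the martingale differences
\[
(\eps_{t,a}\eps_{t,b})_{a<b},\qquad \eps_t\eps_{t-1}^\top,\qquad \eps_t\eps_{t-2}^\top .
\]
The entries of $\eps_t$ are conditionally independent and centered. So the first group has a diagonal conditional covariance matrix with entries $(D_{t-1})_{aa}(D_{t-1})_{bb}$, and is conditionally uncorrelated with the other two groups. For $h,h'\in\{1,2\}$, the conditional covariance of $\eps_{t,a}\eps_{t-h,b}$ and $\eps_{t,a'}\eps_{t-h',b'}$ is
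\[
1\{a=a'\}(D_{t-1})_{aa}\,\eps_{t-h,b}\,\eps_{t-h',b'}.
\]
Its time average converges in probability to $1\{a=a',b=b',h=h'\}D_{aa}D_{bb}$. Lyapunov's condition holds by \eqref{e:mom}. The martingale central limit theorem gives, jointly for $j\ge k$,
\[
\sqrt TV_{jk}\xrightarrow{d}\rho^{(j+k-2)/2}D^{1/2}Z_{j-k}D^{1/2}.
\]
Substitution in \eqref{e:E} yields $\sqrt T\mathcal E\xrightarrow{d}\mathcal Z$. Then \eqref{e:lin} yields \eqref{e:lim}.

Finally, the variance of $\tr\{H^\top(Z_1-Z_0M-M^\top Z_2+M^\top Z_1M)\}$ is at least $\|H+MHM^\top\|^2+\|MH\|^2$. This vanishes only for $H=0$, so $\mathcal Z$ is non-degenerate. The linear map in \eqref{e:lim} is a projection onto $\{H:Hr=0\}$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{t:main}]
(i) The leading singular value of $\alpha\beta^\top$ is simple, and $\alpha$ has positive sum. So $(\vc\hat A,\vc\hat B)$ is a smooth function of $\mathcal G(\hat\Phi)$ near $\alpha\beta^\top$. As in \cite{CXY,CH}, differentiating the singular vector equations gives the derivative
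\[
H\mapsto\big(\|\beta\|^{-2}(I-\alpha\alpha^\top)H\beta,\;H^\top\alpha\big),
\]
whose matrix is $J$. Apply Theorem \ref{t:unc} and the delta method.

(iii) If $\rho<1$, then $\max_{t\le T}N_t=\tO(1)$. If $\rho\ge1$, use Proposition \ref{p:crit}(iii) or Proposition \ref{p:sup}.

(ii) We have
\[
\vc(\hat C-C)=\frac{\sum_{t<\tau}w_tu_{t+1}}{\sum_{t<\tau}w_t}-(\hat\Phi-\Phi)\frac{\sum_{t<\tau}w_tx_t}{\sum_{t<\tau}w_t}.
\]
The second term is $\tO(T^{-1/4})$ by the definition of $\tau$. The martingale $\sum_tw_tu_{t+1}$ has predictable variation at most $K\sum_tw_t$. For $\rho\le1$ we have $\sum_tw_t=\infty$, and $\tau\to\infty$. So the first term tends to zero by the martingale strong law. If $\rho<1$, then eventually $\tau=T$. The display is then asymptotically linear in the averages used in the preceding proof, which gives joint normality.
\end{proof}

\subsection{Proofs of Theorems \ref{t:proj} and \ref{t:low}}

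If $\rho>1$ and $\rho_2^2<\rho$, then \eqref{e:var} and Proposition \ref{p:sup} give
\begin{equation}\label{e:y}
\E\|y_t\|^2\le K\rho^t .
\end{equation}

\begin{proof}[Proof of Theorem \ref{t:proj}]
Suppose that PROJ is consistent. Since $A,B$ have positive entries, truncation is inactive with probability tending to one. The leading singular value of $\mathcal G(\hat\Phi_{LS})$ is then $\|\hat B_{PROJ}\|$, so $\hat\Phi_{LS}=O_P(1)$. The singular vector equations imply
\[
\mathcal L(\hat\Phi_{LS}-\Phi)\to0\ \text{ in probability},\qquad \mathcal L(H)=(\mathcal G(H)^\top\alpha,\;\mathcal G(H)\beta).
\]
Let $\iota_t=1\{t=T-1\}$. Let $f_t=a+q^\top x_t$ be the ordinary least squares fit of $\iota_t$ over the regression times $t\le T-1$. Then $q$ is $\F_{T-1}$-measurable, and $\hat\Phi_{LS}$ equals $u_Tq^\top$ plus an $\F_{T-1}$-measurable matrix.

If $\mathcal L(vq^\top)=0$ for all $v$, then $(I\otimes A)q=(B\otimes I)q=0$, and so $q=0$. By compactness, $\sum_i\|\mathcal L(\mathbf 1_iq^\top)\|^2\ge\kappa\|q\|^2$, where $\mathbf 1_i$ are the unit coordinate vectors. Positivity of $\Phi$ gives $D_t\succeq\kappa I$. Applying \eqref{e:PZ} to $\mathcal L(u_Tq^\top)$ conditionally on $\F_{T-1}$, we conclude that $N_{T-1}\|q\|^2\to0$ in probability. Thus $q=o_P(\rho^{-T/2})$.

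Now use the unweighted Euclidean norm on sequences. By \eqref{e:y}, the sequence $y$ has norm $O_P(\rho^{T/2})$. Let $P_0$ be the projection onto the span of $1$ and $s_t$. Since $P_0\iota=P_0f$,
\[
\|f-P_0\iota\|=\|(I-P_0)(q^\top y)\|=o_P(1).
\]
Put $h_t=\rho^{t-T+1}$. By Proposition \ref{p:sup}, $\|s/(W\rho^{T-1})-h\|\to0$. The normalized constant sequence is asymptotically orthogonal to $h$ and to $\iota$. Hence $\|P_0\iota-(1-\rho^{-2})h\|\to0$. As $\iota-f$ is orthogonal to each coordinate of $y$,
\[
y_{T-1}-(1-\rho^{-2})\sum_{t\le T-1}h_ty_t=o_P(\rho^{T/2}).
\]
The left side equals $\rho^{-2}\Pi u_{T-1}$ plus an $\F_{T-2}$-measurable vector. Here $\Pi\ne0$, since $\rho>1$ forces $d\ge2$. By \eqref{e:PZ}, the norm of the left side is at least $\kappa\sqrt{N_{T-2}}$ with probability at least $\kappa$. This contradicts $\rho^{-t}N_t\to|W|>0$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{t:low}]
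(i) We first bound the Fisher information in one thinning step. Fix $x\ne0$ and a vector $h$, and consider
\[
S=\sum_j\sign(x_j)\operatorname{Bin}(|x_j|,\phi_j+\delta h_j),
\]
with all probabilities in a compact subset of $(0,1)$. Omit the indices with $x_j=0$. Up to a constant shift, $S$ is a sum of independent $\operatorname{Bin}(|x_j|,\pi_j)$ variables with $d\pi_j/d\delta=\sign(x_j)h_j$. Its generating function is $g(z)=\prod_jf_j(z)^{|x_j|}$, where $f_j(z)=1+\pi_j(z-1)$. Let the index $*$ maximize $|x_j|$. Then
\[
\frac{\partial_\delta g}{g}=\sum_jh_jx_j\frac{z-1}{f_j}
=(h^\top x)\frac{z-1}{f_*}+\sum_{j\ne*}h_jx_j(\pi_*-\pi_j)\frac{(z-1)^2}{f_*f_j}.
\]
Let $\bar\xi_j$ be the average of $(\xi-\pi_j)/\{\pi_j(1-\pi_j)\}$ over the Bernoulli variables $\xi$ in group $j$. Direct calculation gives
\[
\E(z^S\bar\xi_*)=g\,\frac{z-1}{f_*},\qquad \E(z^S\bar\xi_*\bar\xi_j)=g\,\frac{(z-1)^2}{f_*f_j}\quad(j\ne*).
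\]
So the score for $\delta$ is the conditional expectation, given $S$, of
\[
(h^\top x)\bar\xi_*+\sum_{j\ne*}h_jx_j(\pi_*-\pi_j)\bar\xi_*\bar\xi_j .
\]
The $\bar\xi_j$ are independent and $\E\bar\xi_j^2\le K/|x_j|$. Hence the information is at most $K\{1+(h^\top x)^2/|x_*|\}$.

Apply this to each row of $H=B\otimes F$. We have $Hr=0$, so $Hx_t=Hy_t$. Adding an independent innovation cannot increase Hellinger distance. Let $p,p'$ be the two transition kernels, which have the same supports. Then
\[
\mathsf h_t:=\sum_x\Big(\sqrt{p(x_t,x)}-\sqrt{p'(x_t,x)}\Big)^2\le K\delta_T^2(1+w_t\|y_t\|^2).
\]
Propositions \ref{p:sub}--\ref{p:sup} and \eqref{e:y} give $\sum_{t<T}w_t\|y_t\|^2=O_P(T)$. Thus $\sum_{t<T}\mathsf h_t\to0$ in probability.

Put $U_{t+1}=\sqrt{(p'/p)(x_t,x_{t+1})}-1$. Then $\E(U_{t+1}^2\mid\F_t)=\mathsf h_t=-2\,\E(U_{t+1}\mid\F_t)$. By Lenglart's inequality, $\sum_tU_t^2\to0$ and $\sum_tU_t\to0$ in probability. The likelihood ratio $\prod_t(1+U_t)^2$ therefore tends to one in probability, and the total variation distance tends to zero.

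Since $F$ is not a multiple of $A$, the normalized matrix $(A+\delta_TF)/\|A+\delta_TF\|$ is at distance of order $|\delta_T|$ from $A$. The last assertion follows by letting $\sqrt T\delta_T\to0$ sufficiently slowly.

(ii) We adapt the single-type result of \cite{WW}. Let $p,p'$ be the two kernels and $\PP,\PP'$ the corresponding laws. By unimodality, the total variation distance between $\operatorname{Bin}(k,\phi)$ and its unit shift equals its largest atom. For fixed $\phi\in(0,1)$ this is $O((1+k)^{-1/2})$. Each coordinate of $x_{t+1}$ contains such a summand with $k\ge\min_j|x_{t,j}|$, and the innovations have finite means. Hence
\[
\|p(x_t,\cdot)-p'(x_t,\cdot)\|_{TV}\le K\big(1+\min_j|x_{t,j}|\big)^{-1/2}.
\]
By Proposition \ref{p:sup}, the right side is almost surely summable.

Put $\omega_t=\min\{1,(p'/p)(x_t,x_{t+1})\}$. The left side above equals $\E(1-\omega_t\mid\F_t)$, so $\sum_t(1-\omega_t)<\infty$ almost surely. The supports agree, so each $\omega_t$ is positive. Thus $\omega=\prod_t\omega_t>0$ almost surely under $\PP$.

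For every $E_T\in\F_T$ we have $\PP'(E_T)\ge\E(\omega1_{E_T})$. Therefore $\PP'(E_T)\to0$ implies $\PP(E_T)\to0$. An estimator that converges in probability to a constant under $\PP'$ must converge to the same constant under $\PP$.
\end{proof}

\end{document}
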